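# Optimality of linear precoding for convex MIMO receivers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much transmitter optimization can gain in a Gaussian multiple input multiple output (MIMO) downlink whose receivers remain conventional. Each decoder observes one filter output and has convex decision regions, as every minimum distance decoder does. The codes and the block length are arbitrary, and the precoder may be non linear. We give an explicit condition under which the linear precoder of Wiesel, Eldar and Shamai is exactly optimal among all such systems. For equal rates, the condition holds on every full row rank channel above a finite power. It holds at all powers when the noise normalized Gram matrix of the channel has condition number at most two. In these cases, the linear design gives the symmetric capacity under convex decoding. We also find the capacity of the dirty paper channel with a convex receiver, for all parameter values. Finally, for capacity approaching constant energy codes with independent random unitary scramblers, we show that no precoder improves on the linear design on any channel. The main tool is a sharp interpolation inequality for convex functions of Gaussian vectors.

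## 1 INTRODUCTION

The capacity region of the Gaussian MIMO downlink is attained by dirty paper coding [2–4]. This technique, like its lattice and vector perturbation relatives [5, 6], changes both ends of the link, since the receivers must undo a binning or a modulo operation. Wiesel, Eldar and Shamai [1] asked what can be done when only the transmitter may be changed. They restricted the precoder to be linear, measured performance by the signal to interference plus noise ratio (SINR), and solved the resulting problems by conic optimization (see also [7, 8]).

In this paper, we ask whether the restriction to linear precoders costs anything. The transmitter knows all the messages and all the decoders. It could therefore steer each received block into the correct decision region by a non linear rule, and the codes could be designed to make this cheap. To cover all such schemes, we keep only one property of a conventional receiver: its decision regions are convex.

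Steering of this kind is the basis of symbol level, or constructive interference, precoding. This method improves on linear precoding for fixed constellations, and gains have also been reported with channel coding [9, 10]. In the other direction, zero forcing is a nearly optimal symbol level precoder for uncoded QAM of very high order [11]. The loss of linear precoding relative to dirty paper coding was quantified in [12, 13]. None of these results bounds what non linear block precoding can deliver to a minimum distance decoder.

A related subject is mismatched decoding [14], where achievable rates are known also for channels with state [16]. The closest converse is due to Lapidoth [15]. He showed that minimum distance decoding of a random Gaussian codebook in independent additive noise achieves exactly the Gaussian rate. That result concerns one code ensemble, and its encoder cannot react to the interference. We are not aware of an earlier converse of this type for arbitrary codes and precoders.

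Our main contribution is such a converse. Theorem 1 gives a condition on the primal and dual solutions of the conic program in [1]. When it holds, no system with convex receivers attains the same rates with less power. For equal rates, Theorem 2 verifies the condition on all full row rank channels above an explicit SINR, and on well conditioned channels at every SINR. These statements involve no gap and no high power approximation. Some condition is necessary, because time sharing beats a single precoder on certain channels.

Two further results need no condition on the channel. Theorem 3 solves the dirty paper channel with a convex receiver. Theorem 4 treats given capacity approaching constant energy codes with independent random unitary scramblers. There, the second order cone constraints of [1] turn out to be necessary for every precoder.

The proofs rest on a geometric observation. A convex decision region that tolerates some interference patterns also tolerates their averages, and this costs volume. Lemma 2 computes the cost sharply. Its proof follows the martingale approach to Gaussian entropy bounds [17, 18], and uses a flow equation known in physics from [19]. We handle non Gaussian interfering codes with Talagrand's inequality [20], an idea used for interference channels by Polyanskiy and Wu [21].

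Section 2 defines the problem and Section 3 collects known tools. Sections 4 and 5 treat power and rate optimization. Section 6 contains Theorems 3 and 4, and Section 7 gives an application. Two lemmas are proved in the appendices.

Boldface letters denote vectors and matrices, and signal blocks are rows in $\mathbb C^n=\mathbb R^{2n}$. We write $\langle\mathbf A,\mathbf B\rangle=\mathrm{Re}\,\mathrm{Tr}\{\mathbf A^H\mathbf B\}$, with norm $\|\cdot\|$. Convexity and Hessians refer to $\mathbb R^{2n}$. The law $\mathcal{CN}(\mathbf c,t)$ is circular Gaussian with mean $\mathbf c$ and covariance $t\mathbf I$. Differential entropy, mutual information, relative entropy and the quadratic Wasserstein distance are denoted by $h$, $I$, $D$ and $W$. Logarithms are natural.

## 2 PROBLEM FORMULATION

A transmitter with perfect channel knowledge serves $K$ sub channels during $n$ symbol periods. The output of the $i$th fixed receive filter is

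$$\mathbf y_i=\mathbf h_i^H\mathbf X+\mathbf w_i,\qquad \mathbf w_i\sim\mathcal{CN}(\mathbf 0,\sigma_i^2),\quad \sigma_i^2>0, \tag{1}$$

where $\mathbf h_i^H$ is the $i$th row of the effective channel $\mathbf H$. The power is $E\|\mathbf X\|^2/n$. A fixed transmitter $\mathbf H_{\rm Tx}$, as in [1], is included by expressing its output in an orthonormal basis of its range.

The messages $m_i$ are independent and uniform on $M_i=\lceil e^{nR_i}\rceil$ values. A *precoder* is any map, possibly random, from the messages to $\mathbf X$. The noise is independent of both. A *convex receiver* is a family of disjoint convex sets $\mathcal D_i(m)\subset\mathbb C^n$, and it errs when $\mathbf y_i\notin\mathcal D_i(m_i)$. Two examples are:

- **Minimum distance decoding.** The Voronoi regions of any codebook are convex. This is the maximum likelihood receiver for white Gaussian noise.
- **Decoding after linear processing.** Convexity survives any affine operation on the block, such as scaling, whitening or discarding time slots. Linear schemes with time sharing or symbol extensions are therefore included.

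Modulo receivers and successive cancellation receivers are generally not convex. Neither are iterative decoders, or hard slicers followed by an outer decoder.

Let $\mathcal P_{\rm c}(\mathbf R)$ be the infimum of the powers at which the rates $\mathbf R$ are attained with convex receivers, with average error probabilities tending to zero as $n\to\infty$. The symmetric capacity is

$$\mathcal R_{\rm c}(P_o)=\sup\{R:\mathcal P_{\rm c}(R\mathbf 1)\le P_o\}.$$

We compare these quantities with the linear design for SINR targets $\gamma_i>0$:

$$\mathcal P(\boldsymbol\gamma)=\begin{cases}\min_{\mathbf T}&\|\mathbf T\|^2\\ \text{s.t.}&|[\mathbf{HT}]_{i,i}|^2\ge\gamma_i\kappa_i,\quad i=1,\dots,K,\end{cases}\qquad \kappa_i=\sigma_i^2+\sum_{j\ne i}|[\mathbf{HT}]_{i,j}|^2. \tag{2}$$

After a choice of phases, its constraints are the second order cones

$$\mathrm{Re}\,[\mathbf{HT}]_{i,i}\ge\sqrt{\gamma_i\kappa_i}. \tag{3}$$

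The largest common SINR at power $P_o$ is denoted by $\mathcal S(P_o)$. It is the inverse of $\gamma_o\mapsto\mathcal P(\gamma_o\mathbf 1)$ [1, Theorem 3].

## 3 REVIEW OF DUALITY AND GAUSSIAN INEQUALITIES

Suppose that (2) is feasible, and let $\mathbf T$, with columns $\mathbf t_j$, be optimal. All the constraints are then active, and their dual variables $\lambda_i$ are positive. Define

$$\mathbf v_j=\frac{\mathbf t_j}{[\mathbf{HT}]_{j,j}},\qquad \rho_{ij}=\mathbf h_i^H\mathbf v_j,\qquad \omega_j=\frac{\lambda_j}{\gamma_j},\qquad \tau_j=(1+\gamma_j)\kappa_j.$$

The zero derivative condition [1, (57)], whose derivation is the same for unequal targets, reads

$$\mathbf v_j=\omega_j\mathbf h_j-\sum_{i\ne j}\lambda_i\rho_{ij}\mathbf h_i. \tag{4}$$

We also use Itô calculus [24] and the following facts.

- **(F1)** The convolution of a Gaussian density with the indicator of a convex set is log concave [22].
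- **(F2)** If a density $e^{-V}$ satisfies $0\prec\alpha\mathbf I\preceq\nabla^2V\preceq\beta\mathbf I$, then its covariance lies between $\mathbf I/\beta$ and $\mathbf I/\alpha$. These are the Cramér–Rao and Brascamp–Lieb [23] bounds.
- **(F3)** An $L$-Lipschitz function of a $\mathcal{CN}(\mathbf c,t)$ vector has variance at most $L^2t/2$ [23].
- **(F4)** Every random vector $\mathbf y$ satisfies $W^2(\mathbf y,\mathcal{CN}(\mathbf c,t))\le tD(\mathbf y\|\mathcal{CN}(\mathbf c,t))$ [20].

Our conditions involve the increasing function $\phi(x)=(1+x)\log(1+x)-x$. For $x>0$ it obeys the standard bounds

$$\frac{x^2}{2(1+x/3)}\le\phi(x)\le\frac{x^2}{2},\qquad \phi(x)\ge x(\log x-1). \tag{5}$$

## 4 POWER OPTIMIZATION

Section 4.1 records the direct part. Section 4.2 bounds the rate of one convex receiver, and Section 4.3 combines $K$ such bounds through the dual variables.

### 4.1 ACHIEVABILITY

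Multiply an optimal $\mathbf T$ by a factor slightly above one, so that all SINRs exceed their targets, and apply it to independent Gaussian codebooks. Averaged over the codebooks, each user sees white Gaussian interference. Minimum distance decoding is then reliable, and so

$$\mathcal P_{\rm c}(\mathbf R)\le\mathcal P(\boldsymbol\gamma)\quad\text{for } R_i=\log(1+\gamma_i). \tag{6}$$

### 4.2 A BOUND FOR A SINGLE RECEIVER

We first replace decision regions by functions. A *convex score* is a family $u_1,\dots,u_M$ of smooth convex functions on $\mathbb C^n$, with bounded Hessians, such that $\sum_m e^{-u_m(\mathbf y)}\le1$ for all $\mathbf y$. For a uniform message $m$ and an output $\mathbf y$, its value is

$$\mathcal I=\log M-Eu_m(\mathbf y)\le I(m;\mathbf y). \tag{7}$$

The inequality holds because cross entropy dominates conditional entropy.

**Lemma 1.** *Let $\mathbf y_i=\mathbf r_i+\mathbf w_i$, where $E\|\mathbf r_i\|^2=O(n)$ and the noise is independent of the messages and of $\mathbf r_1,\dots,\mathbf r_K$. Suppose that convex receivers of rates $R_i$ have vanishing error probabilities, and fix $0<\theta<1$. Then there are events $\mathcal A$, determined by the messages and the $\mathbf r_i$, with $\Pr\{\mathcal A\}\to1$, and convex scores whose values at the outputs*

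$$\mathbf y_i'=1_{\mathcal A}\,\mathbf r_i/\sqrt{1-\theta}+\mathbf w_i$$

*are at least $nR_i-o(n)$.*

The proof is in Appendix A. For a convex function $u$, define

$$\Psi_t(\mathbf c)=\min\left\{Eu(\tilde{\mathbf y})+D(\tilde{\mathbf y}\|\mathcal{CN}(\mathbf c,t)):E\tilde{\mathbf y}=\mathbf c\right\}. \tag{8}$$

A small value of $\Psi_t(\mathbf c)$ means that $u$ is small on a large volume around $\mathbf c$. The next lemma is our main tool, and is proved in Appendix B.

**Lemma 2.** *Let $u$ be smooth and convex with a bounded Hessian. Let $\kappa,x>0$, $0\le\nu\le\phi(x)/x^2$ and $t_0=(1+x)\kappa$. Let $\mathbf g\sim\mathcal{CN}(\mathbf 0,\nu\kappa)$, and let $\mathbf e$ be square integrable with zero mean and arbitrary dependence on $\mathbf g$. Let $\mathbf w\sim\mathcal{CN}(\mathbf 0,(1-\nu)\kappa)$ be independent of $(\mathbf g,\mathbf e)$. Then the minimum in (8) is attained, and*

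$$t_0\left[\Psi_{t_0}(\mathbf c)-Eu(\mathbf c+\mathbf g+\mathbf e+\mathbf w)\right]\le n\kappa\phi(x)-2xE\langle\mathbf g,\mathbf e\rangle+\frac{x^2\nu}{\phi(x)}E\|\mathbf e\|^2. \tag{9}$$

We now convert (9) into a rate bound. The bound also charges the code for being non Gaussian, which we will need when this code interferes with other users.

**Lemma 3.** *Let $\kappa,\gamma>0$, $\tau=(1+\gamma)\kappa$, $0<z\le1$ and $0\le\gamma^2\nu\le\phi(z\gamma)$. Consider the square integrable output*

$$\mathbf y=\mathbf c(m)+\mathbf g+\mathbf e+\mathbf w,$$

*where $\mathbf g\sim\mathcal{CN}(\mathbf 0,\nu\kappa)$ is independent of $m$, $E[\mathbf e|m]=\mathbf 0$, and $\mathbf w\sim\mathcal{CN}(\mathbf 0,(1-\nu)\kappa)$ is independent of $(m,\mathbf g,\mathbf e)$. Put $d=W(\mathbf c(m)+\boldsymbol\xi,\mathcal{CN}(\mathbf 0,\tau))$, with $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\kappa)$ independent of $m$. Then every convex score satisfies*

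$$\tau\left[\mathcal I-n\log(1+\gamma)\right]\le E\|\mathbf c\|^2-n\gamma\kappa-2\gamma E\langle\mathbf g,\mathbf e\rangle+zE\|\mathbf e\|^2-(1-z)d^2. \tag{10}$$

*Proof.* Set $x=z\gamma$ and $t_0=(1+x)\kappa$, so that $x^2\nu/\phi(x)\le z^2\le1$. Conditionally on $m$, apply Lemma 2 to $(z\tau/t_0)u_m$ at the point $\mathbf c(m)$, and draw $\tilde{\mathbf y}$ from the minimizer in (8). Define

$$D_t=E\,D\big(P_{\tilde{\mathbf y}|m}\|\mathcal{CN}(\mathbf c(m),t)\big)=-h(\tilde{\mathbf y}|m)+n\log(\pi t)+\frac{E\|\tilde{\mathbf y}-\mathbf c\|^2}{t}.$$

Averaging (9) over $m$ and dividing by $z$ gives

$$\tau Eu_m(\tilde{\mathbf y})+\frac{t_0}{z}D_{t_0}\le\tau Eu_m(\mathbf y)+\frac{n\kappa\phi(x)}{z}-2\gamma E\langle\mathbf g,\mathbf e\rangle+zE\|\mathbf e\|^2. \tag{11}$$

Since $\tau+\kappa(1-z)/z=t_0/z$, the formula for $D_t$ yields the identity

$$\tau D_\tau+\frac{1-z}{z}\kappa D_\kappa=\frac{t_0}{z}D_{t_0}+n\tau\log(1+\gamma)-n\gamma\kappa-\frac{n\kappa\phi(x)}{z}. \tag{12}$$

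Let $\bar D=D(\tilde{\mathbf y}\|\mathcal{CN}(\mathbf 0,\tau))$. Applying (7) to $\tilde{\mathbf y}$, we get

$$\log M-Eu_m(\tilde{\mathbf y})\le I(m;\tilde{\mathbf y})=D_\tau+E\|\mathbf c\|^2/\tau-\bar D. \tag{13}$$

By (F4) and the triangle inequality, $d\le\sqrt{\tau\bar D}+\sqrt{\kappa D_\kappa}$. The Cauchy–Schwarz inequality then gives

$$(1-z)d^2\le\tau\bar D+\frac{1-z}{z}\kappa D_\kappa. \tag{14}$$

Adding (11), (12), (14) and $\tau$ times (13) proves (10). $\square$

### 4.3 OPTIMALITY CONDITIONS

**Theorem 1.** *Suppose that (2) is feasible, with optimal precoder $\mathbf T$ and dual variables $\lambda_i$. Define*

$$\nu_i=\frac1{\kappa_i}\sum_{j\ne i}\left(1+\frac1{\gamma_j}\right)|[\mathbf{HT}]_{i,j}|^2 .$$

*Assume that there are numbers $0<z_i\le1$ such that*

$$\gamma_i^2\nu_i\le\phi(z_i\gamma_i),\quad i=1,\dots,K,\qquad\text{and}\qquad\sum_i z_i\frac{\lambda_i}{\gamma_i}\mathbf h_i\mathbf h_i^H\preceq\mathbf I. \tag{15}$$

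*Then, for all rate vectors $\mathbf R$,*

$$\mathcal P_{\rm c}(\mathbf R)\ge\mathcal P(\boldsymbol\gamma)+\sum_i\omega_i\tau_i\left[R_i-\log(1+\gamma_i)\right]. \tag{16}$$

*In particular, $\mathcal P_{\rm c}(\mathbf R)=\mathcal P(\boldsymbol\gamma)$ when $R_i=\log(1+\gamma_i)$ for all $i$.*

*Proof.* We will show that, for every $n$, every precoder of finite power and all convex scores,

$$E\|\mathbf X\|^2\ge n\mathcal P(\boldsymbol\gamma)+\sum_i\omega_i\tau_i\left[\mathcal I_i-n\log(1+\gamma_i)\right]. \tag{17}$$

This suffices. Indeed, apply (17) to $1_{\mathcal A}\mathbf X/\sqrt{1-\theta}$ and the scores of Lemma 1, and let $n\to\infty$ and then $\theta\to0$. This gives (16), and the last statement follows from (6).

We begin by coupling each user's code with a Gaussian vector. Let $\mathbf c_j=E[\mathbf h_j^H\mathbf X|m_j]$, and let $\boldsymbol\xi_j\sim\mathcal{CN}(\mathbf 0,\kappa_j)$ be independent of each other, of the messages and of $\mathbf X$. Using fresh randomness for each $j$, draw $\mathbf a_j\sim\mathcal{CN}(\mathbf 0,\tau_j)$ from an optimal quadratic coupling with $\mathbf c_j+\boldsymbol\xi_j$. Put

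$$\mathbf d_j=\mathbf c_j+\boldsymbol\xi_j-\mathbf a_j,\qquad d_j^2=E\|\mathbf d_j\|^2 .$$

The triples $\zeta_j=(m_j,\boldsymbol\xi_j,\mathbf a_j)$ are independent, and $E[\mathbf X|\zeta_j]=E[\mathbf X|m_j]$. Define

$$\mathbf g_i=\sum_{j\ne i}\rho_{ij}\mathbf a_j,\qquad \mathbf e_i=\mathbf h_i^H\mathbf X-\mathbf c_i+\sum_{j\ne i}\rho_{ij}(\boldsymbol\xi_j-\mathbf a_j).$$

Then $\mathbf g_i$ is independent of $\zeta_i$, and $E[\mathbf e_i|\zeta_i]=\mathbf 0$. Consequently,

$$E\langle\mathbf a_i,\mathbf e_i\rangle=E\langle\mathbf d_i,\mathbf e_i\rangle=E\langle\mathbf g_i,\mathbf d_i\rangle=0. \tag{18}$$

Next, we absorb the auxiliary vectors $\boldsymbol\xi_j$ in the channel noise. The constraints of (2) are active, so $|[\mathbf{HT}]_{i,j}|^2=|\rho_{ij}|^2\gamma_j\kappa_j$. Hence

$$\nu_i\kappa_i=\sum_{j\ne i}|\rho_{ij}|^2\tau_j,\qquad \sigma_i^2=(1-\nu_i)\kappa_i+\sum_{j\ne i}|\rho_{ij}|^2\kappa_j. \tag{19}$$

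In particular, $\mathbf g_i\sim\mathcal{CN}(\mathbf 0,\nu_i\kappa_i)$. By (5) and (15), $\nu_i\le1/2$. Without changing the law of $(m_i,\mathbf y_i)$, we may therefore take $\mathbf w_i=\sum_{j\ne i}\rho_{ij}\boldsymbol\xi_j+\mathbf w_i'$, where $\mathbf w_i'\sim\mathcal{CN}(\mathbf 0,(1-\nu_i)\kappa_i)$ is independent of everything else. Then

$$\mathbf y_i=\mathbf c_i+\mathbf g_i+\mathbf e_i+\mathbf w_i',$$

and Lemma 3 applies to receiver $i$ with $z=z_i$ and $d=d_i$.

It remains to express the power in the same terms. Let $\boldsymbol\Delta=\mathbf X+\sum_j\mathbf v_j(\boldsymbol\xi_j-\mathbf a_j)$, so that $\mathbf h_i^H\boldsymbol\Delta=\mathbf d_i+\mathbf e_i$. Take second moments in

$$\mathbf X+\sum_j\mathbf v_j\boldsymbol\xi_j=\sum_j\mathbf v_j\mathbf a_j+\boldsymbol\Delta .$$

Since $\sum_j(\tau_j-\kappa_j)\|\mathbf v_j\|^2=\mathcal P(\boldsymbol\gamma)$, we obtain

$$E\|\mathbf X\|^2-n\mathcal P(\boldsymbol\gamma)=2\sum_jE\langle\mathbf v_j\mathbf a_j,\boldsymbol\Delta\rangle+E\|\boldsymbol\Delta\|^2. \tag{20}$$

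By (4) and (18),

$$\sum_jE\langle\mathbf v_j\mathbf a_j,\boldsymbol\Delta\rangle=\sum_i\omega_iE\langle\mathbf a_i-\gamma_i\mathbf g_i,\mathbf d_i+\mathbf e_i\rangle=\sum_i\omega_i\left[E\langle\mathbf a_i,\mathbf d_i\rangle-\gamma_iE\langle\mathbf g_i,\mathbf e_i\rangle\right].$$

Second moments in $\mathbf c_i+\boldsymbol\xi_i=\mathbf a_i+\mathbf d_i$ give $2E\langle\mathbf a_i,\mathbf d_i\rangle=E\|\mathbf c_i\|^2-n\gamma_i\kappa_i-d_i^2$. The matrix inequality in (15), together with (18), gives

$$E\|\boldsymbol\Delta\|^2\ge\sum_iz_i\omega_i\left(d_i^2+E\|\mathbf e_i\|^2\right).$$

Substituting in (20),

$$E\|\mathbf X\|^2-n\mathcal P(\boldsymbol\gamma)\ge\sum_i\omega_i\left[E\|\mathbf c_i\|^2-n\gamma_i\kappa_i-2\gamma_iE\langle\mathbf g_i,\mathbf e_i\rangle+z_iE\|\mathbf e_i\|^2-(1-z_i)d_i^2\right].$$

The $i$th bracket is the right hand side of (10), and (17) follows. $\square$

Condition (15) is easy to test after solving (2). One takes the smallest admissible $z_i$ and computes one eigenvalue. The condition cannot simply be dropped. If $\mathbf H$ consists of two identical nonzero rows, then (2) is infeasible for common targets $\gamma_o\ge1$, whereas time sharing attains every rate pair.

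Inequality (17) holds at every block length, including $n=1$. For a constellation $\{b_m\}$ and $\beta>0$, the functions

$$u_m(y)=\log\sum_{k}\exp\left(\beta|y-b_m|^2-\beta|y-b_k|^2\right)$$

form a convex score. Its value, maximized over $\beta$, is the generalized mutual information of the usual Gaussian demapper [14]. Under (15), inequality (17) therefore bounds this quantity for every symbol level precoder.

## 5 RATE OPTIMIZATION

We now fix the power and maximize the common rate. Here (15) can be replaced by explicit conditions on the channel.

**Theorem 2.** *Let $\mathbf H$ have rank $K$. Let $\chi$ be the ratio of the extreme eigenvalues of $\mathrm{diag}\{1/\sigma_i\}\,\mathbf{HH}^H\,\mathrm{diag}\{1/\sigma_i\}$. If*

$$\chi\le2\qquad\text{or}\qquad\mathcal S(P_o)\ge\chi\exp\left(1+\frac{(\chi-1)^2}{4}\right), \tag{21}$$

*then*

$$\mathcal R_{\rm c}(P_o)=\log\left(1+\mathcal S(P_o)\right). \tag{22}$$

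*In particular, (22) holds for all sufficiently large $P_o$.*

*Proof.* By (6) and (16), it suffices to verify (15) for the common target $\gamma=\mathcal S(P_o)$. Rescale the outputs and the unit of power so that $\sigma_i=1$ and the eigenvalues of $\boldsymbol\Omega=(\mathbf{HH}^H)^{-1}$ lie in $[1,\chi]$. We only use $\chi$ as an upper bound, so in the first case of (21) we may take $\chi=2$.

The vector $\mathbf{Hv}_i$ has $i$th entry $1$ and other entries $\rho_{ji}$. By (4), the corresponding entries of $\boldsymbol\Omega\mathbf{Hv}_i$ are $\omega_i$ and $-\lambda_j\rho_{ji}$. Evaluating $(\boldsymbol\Omega-\mathbf I)(\boldsymbol\Omega-\chi\mathbf I)\preceq0$ at $\mathbf{Hv}_i$ gives

$$\sum_{j\ne i}(\lambda_j+1)(\lambda_j+\chi)|\rho_{ji}|^2\le(\omega_i-1)(\chi-\omega_i). \tag{23}$$

Thus $1\le\omega_i\le\chi$. We choose $z_i=1/\omega_i$. The matrix inequality in (15) becomes $\mathbf H^H\mathbf H\preceq\mathbf I$, which holds.

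Equation (4) also gives $\rho_{ij}=(1+\gamma)\omega_j\mathbf h_i^H(\mathbf I+\sum_k\lambda_k\mathbf h_k\mathbf h_k^H)^{-1}\mathbf h_j$. Hence $\omega_i|\rho_{ij}|=\omega_j|\rho_{ji}|$. Moreover, $(\lambda_j+1)(\lambda_j+\chi)\ge\omega_j^2(\gamma+1/\chi)(\gamma+1)$. Therefore (23) implies

$$(1+\gamma)\sum_{j\ne i}|\rho_{ij}|^2\le\frac{\chi(\omega_i-1)(\chi-\omega_i)}{\omega_i^2(1+\chi\gamma)}\le\frac{(\chi-1)^2}{4(1+\chi\gamma)}. \tag{24}$$

For equal targets, $\nu_i=(1+1/\gamma)(1-1/\kappa_i)$, which is largest at an index that maximizes $\kappa_i$. At that index, (19) bounds $\nu_i$ by the left hand side of (24). Hence

$$\nu_i\le\frac{(\chi-1)^2}{4(1+\chi\gamma)},\qquad i=1,\dots,K. \tag{25}$$

In the second case of (21), we conclude from (5) and (25) that

$$\gamma^2\nu_i\le\frac\gamma\chi\cdot\frac{(\chi-1)^2}{4}\le\frac\gamma\chi\left(\log\frac\gamma\chi-1\right)\le\phi(\gamma/\chi)\le\phi(z_i\gamma).$$

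In the first case, (25) gives $\nu_j\le1/4$, and so $1\le\kappa_j\le4(1+\gamma)/(4+3\gamma)$ for all $j$. Also $(\omega_i-1)(2-\omega_i)\le1/4$. By (19) and the first inequality in (24),

$$\nu_i\le\frac{4(1+\gamma)}{4+3\gamma}\cdot\frac{z_i^2}{2(1+2\gamma)}\le\frac{z_i^2}{2(1+\gamma/3)}.$$

Together with (5) and $z_i\le1$, this proves (15). Finally, zero forcing shows that $\mathcal S(P_o)\to\infty$ as $P_o\to\infty$. $\square$

The threshold in (21) depends only on $\chi$, and not on the number of users. At large common SINR, the linear design needs power asymptotic to $\gamma\sum_i\sigma_i^2/\ell_i^2$, where $\ell_i$ is the distance of $\mathbf h_i$ from the span of all the other channels. With zero forcing dirty paper coding [3], only the preceding channels enter this span. The resulting saving is positive unless the channels are orthogonal. By Theorem 2, no part of it is available to convex receivers.

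## 6 SPECIAL CASES

The two settings below can be solved for all values of their parameters.

### 6.1 DIRTY PAPER CASE

Consider $\mathbf y=\mathbf x+\mathbf s+\mathbf w$ with noise variance $\sigma^2$. The interference $\mathbf s\sim\mathcal{CN}(\mathbf 0,Q)$ is independent of the message and the noise, and is known to the transmitter in advance. With an unrestricted receiver, rate $R$ requires power $\sigma^2(e^R-1)$, regardless of $Q$ [2].

**Theorem 3.** *With a convex receiver, the minimum power for rate $R$ is the lower convex envelope on $[0,\infty)$ of*

$$p(R)=\sigma^2(e^R-1)+Q(1-e^{-R}).$$

*It is approached by linear cancellation, time sharing and minimum distance decoding.*

*Proof.* Fix $R_0>0$, and put

$$\gamma=e^{R_0}-1,\qquad\mathbf g=\frac{\mathbf s}{1+\gamma},\qquad\kappa=\sigma^2+\frac{Q}{(1+\gamma)^2},\qquad\nu=1-\frac{\sigma^2}{\kappa}.$$

Then $p(R_0)=\gamma\kappa+\gamma^2\nu\kappa$ and $p'(R_0)=(1+\gamma)\kappa=\tau$. Sending $\mathbf c(m)-\gamma\mathbf g$, with a Gaussian code of power $\gamma\kappa$, gives SINR $\gamma$ at power $p(R_0)$. Time sharing gives the envelope.

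For the converse, take any encoder, and set $\mathbf c=E[\mathbf x|m]$ and $\mathbf e=\mathbf x-\mathbf c+\gamma\mathbf g$. Then $\mathbf y=\mathbf c+\mathbf g+\mathbf e+\mathbf w$. With $z=1$, the right hand side of (10) equals $E\|\mathbf x\|^2-np(R_0)$. The hypothesis $\gamma^2\nu\le\phi(\gamma)$ is equivalent to

$$p(R_0)\le R_0\,p'(R_0). \tag{26}$$

Given a reliable scheme of rate $R$ and power $P$, apply this bound to the scores of Lemma 1 and the encoder $1_{\mathcal A}(\mathbf x+\mathbf s)/\sqrt{1-\theta}-\mathbf s$. Since $E[1_{\mathcal A^c}\|\mathbf s\|^2]=o(n)$, this encoder has power at most $P+O(\theta)+o(1)$. Letting $n\to\infty$ and then $\theta\to0$, we find that (26) implies

$$P\ge p(R_0)+p'(R_0)(R-R_0). \tag{27}$$

The function $p''$ increases to infinity, and $(Rp'-p)'=Rp''$. Hence there is an $R_*\ge0$ such that a positive $R_0$ satisfies (26) exactly when $R_0\ge R_*$. The envelope equals $p$ on $[R_*,\infty)$. On $[0,R_*]$ it is the tangent at $R_*$, which passes through the origin. Taking $R_0=\max\{R,R_*\}$ in (27) completes the proof. $\square$

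This also shows that the function $\phi$ in Lemma 3 is sharp. For $z=1$, the lemma's hypothesis fails exactly when time sharing violates its conclusion.

### 6.2 SCRAMBLED CAPACITY APPROACHING CODES

Suppose now that the codes and their convex receivers are given. User $i$ has a sequence of codebooks $\mathbf b_i(m)$ with $\|\mathbf b_i(m)\|^2=n$, whose rates tend to $\log(1+\gamma_i)$. Its receivers have vanishing error probability on the channel $\mathbf b_i(m)+\mathcal{CN}(\mathbf 0,1/\gamma_i)$. Such sequences exist, with minimum distance decoding [25].

Receiver $i$ is applied to $\mathbf y_i\mathbf U_i^H$. The scramblers $\mathbf U_i$ are independent Haar distributed unitary matrices. They are independent of the messages and the noise, and are known to the precoder. Power and error probability are averaged over them.

**Theorem 4.** *In this setting, let $\mathbf H$ be arbitrary. If some precoders of power at most $P$ have vanishing error probabilities, then (2) is feasible and $P\ge\mathcal P(\boldsymbol\gamma)$. Conversely, with minimum distance receivers, linear precoding is reliable at every power above $\mathcal P(\boldsymbol\gamma)$.*

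*Proof.* The scrambled codewords $\tilde{\mathbf b}_j=\mathbf b_j(m_j)\mathbf U_j$ are independent and uniform on a sphere. Let $\mathbf T$ have columns $E[\mathbf X\tilde{\mathbf b}_j^H]/n$. Bessel's inequality gives $\|\mathbf T\|^2\le P$, so $\mathbf T$ converges along a subsequence. We show that its limit satisfies (3).

Choose independent radii $r_j$ with $r_j\tilde{\mathbf b}_j\sim\mathcal{CN}(\mathbf 0,1)$. Their mean $\bar r$ tends to one. Fix $i$, and write $f_j=[\mathbf{HT}]_{i,j}$. Orthogonal projection in complex $L^2$ gives

$$\mathbf h_i^H\mathbf X=f_i\tilde{\mathbf b}_i+\bar r\sum_{j\ne i}f_jr_j\tilde{\mathbf b}_j+\mathbf e\,\mathbf U_i,\qquad E\|\mathbf e\|^2\le n\|\mathbf h_i\|^2P.$$

Hence the descrambled output is

$$\mathbf y_i\mathbf U_i^H=f_i\mathbf b_i+\sqrt\kappa\,\boldsymbol\xi+\mathbf e,\qquad\kappa=\sigma_i^2+\bar r^2\sum_{j\ne i}|f_j|^2 .$$

Here $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,1)$ is independent of $m_i$, and $\mathbf b_i,\boldsymbol\xi,\mathbf e$ are orthogonal in complex $L^2$.

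Both this output and $\mathbf b_i+\boldsymbol\xi/\sqrt{\gamma_i}$ lie in $\mathcal D_i(m_i)$ with probability tending to one. By convexity, for $0<\theta<1$, so does

$$\mathbf y_\theta=\alpha\mathbf b_i+\beta\boldsymbol\xi+\theta\mathbf e,\qquad\alpha=1-\theta+\theta f_i,\quad\beta=\frac{1-\theta}{\sqrt{\gamma_i}}+\theta\sqrt\kappa .$$

Fano's inequality gives $I(m_i;\mathbf y_\theta)\ge n\log(1+\gamma_i)-o(n)$.

We next bound this mutual information from above. By orthogonality,

$$h(\mathbf y_\theta)\le n\log\left[\pi e\left(|\alpha|^2+\beta^2+O(\theta^2)\right)\right].$$

The vector $\beta\boldsymbol\xi$ contains the scaled channel noise, which has variance $\beta^2\sigma_i^2/\kappa$ and is independent of all the other terms. Condition on those terms and use the joint convexity of relative entropy. This shows that the average over $m_i$ of the divergence of $\beta\boldsymbol\xi+\theta\mathbf e$ from $\mathcal{CN}(\mathbf 0,\beta^2)$ is at most $\theta^2\kappa E\|\mathbf e\|^2/(\beta^2\sigma_i^2)$. Since $E\|\beta\boldsymbol\xi+\theta\mathbf e\|^2\ge n\beta^2$, it follows that

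$$h(\mathbf y_\theta|m_i)\ge n\log(\pi e\beta^2)-nO(\theta^2).$$

The implied constants do not depend on $n$. In the limit, therefore, $|\alpha|^2/\beta^2\ge\gamma_i-O(\theta^2)$. On the other hand,

$$\frac{|\alpha|}{\sqrt{\gamma_i}\,\beta}=1+\theta\left(\mathrm{Re}f_i-\sqrt{\gamma_i\kappa}\right)+O(\theta^2).$$

Letting $\theta\to0$ proves (3).

For the direct part, send $\sum_j\mathbf t_j\tilde{\mathbf b}_j$, where $\mathbf T$ is a slightly amplified solution of (2) with $[\mathbf{HT}]_{i,i}>0$. The Voronoi regions are cones, so we may divide the output by $[\mathbf{HT}]_{i,i}$. The disturbance is then isotropic and independent of $m_i$, and its energy per symbol converges in probability to a value below $1/\gamma_i$. Each nonempty region is convex and contains its codeword, so shortening a disturbance cannot create an error. The error probability therefore vanishes. $\square$

In particular, for equal targets in this setting, the rank bound $\gamma_o\le1/(K/\mathrm{rank}(\mathbf H)-1)$ of [1, Lemma 1] applies to every precoder.

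## 7 APPLICATION TO MULTIPLE USER SYSTEMS

A leading example in [1] is a code division multiple access downlink with ideal channels, matched filters and equal noise variances $\sigma^2$. Its $K$ pseudonoise signatures, the columns of $\mathbf S$, have length $N$, unit norm and cross correlations $-1/N$. For this system, (15) holds at all powers up to nearly full load.

**Corollary 1.** *If $K\ge2$ and $N\ge K+\sqrt{2K}$, then for every $P_o>0$,*

$$\mathcal R_{\rm c}(P_o)=-\log\left[\left(\mathbf I+\frac{P_o}{K\sigma^2}\mathbf S^H\mathbf S\right)^{-1}\right]_{1,1}.$$

*Proof.* The right hand side is $\log(1+\gamma)$ with $\gamma=\mathcal S(P_o)$ [1, Lemma 2], so we need only verify (15). The matrix $\mathbf{HH}^H=\mathbf S^H\mathbf S$ is invertible, and its largest eigenvalue is $1+1/N$. The solution of (2) is unique up to phases, by strict convexity, and it determines the dual variables through (4). By symmetry, $\omega_i=\omega$, the $\kappa_i$ are equal, and $\rho_{ij}=\rho$ for $i\ne j$.

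Put $L=N+2-K$. Multiplying (4) by $\mathbf H$ gives

$$\rho=-\frac{\omega}{N+\gamma\omega L},\qquad 1=\omega\left(1-\frac{(K-1)\gamma|\rho|}{N}\right).$$

The choice $z=N/((N+1)\omega)$ satisfies the matrix inequality in (15). Since $\gamma|\rho|\le1/L$, the second equation gives $1-1/L\le z\le1$. Therefore

$$1/|\rho|=(N+1)z+\gamma L\ge Lz(1+\gamma),\qquad Lz^2\ge L-2\ge\sqrt{2K}.$$

It follows that $\nu_i=(1+\gamma)(K-1)\rho^2\le z^2/(2(1+\gamma))$, and (5) gives (15). $\square$

Thus the closed form performance found in [1] is the symmetric capacity of this system with convex receivers.

## 8 CONCLUSION AND FUTURE WORK

Under condition (15), the conic design of [1] is optimal over all codes, all precoders and all convex receivers. In this regime, any further saving in power at the same rates requires decision regions that are not convex.

Condition (15) is sufficient, and we do not claim that it is necessary. We have not determined $\mathcal P_{\rm c}$ for arbitrary codes when it fails, as it may on ill conditioned channels at moderate SINR. Theorem 3 raises the question of whether linear precoding with time sharing and symbol extensions is optimal there too. Another open direction is receivers that decode several filter outputs jointly.

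## A FROM DECISION REGIONS TO SCORES

In this appendix we prove Lemma 1. Let $\varepsilon=\varepsilon_n\to0$ be a positive bound on all the error probabilities. Call a point $\mathbf r$ *safe* for message $m$ of user $i$ if $\Pr\{\mathbf r+\mathbf w_i\in\mathcal D_i(m)\}\ge1/2$. Let $\mathcal A$ be the event that $\mathbf r_i$ is safe for $m_i$ for every $i$. By Markov's inequality, $\Pr\{\mathcal A^c\}\le2K\varepsilon$.

Fix a user and drop its index. Call $m$ *good* if it has a safe point of squared norm at most $n/\sqrt\varepsilon$. Since $E\|\mathbf r\|^2=O(n)$, the message fails to be good with probability $O(\sqrt\varepsilon)$. For good $m$, define

$$V_m(\mathbf r)=-\log\Pr\{\mathbf r+\sqrt\theta\,\mathbf w\in\mathcal D(m)\}.$$

This function is smooth and non negative, and it is convex by (F1). Up to a constant, $\|\mathbf r\|^2/(\theta\sigma^2)-V_m(\mathbf r)$ is a log Laplace transform, and hence convex. Thus $\nabla^2V_m\preceq2\mathbf I/(\theta\sigma^2)$. Together with $V_m\ge0$, this implies $\|\nabla V_m\|^2\le4V_m/(\theta\sigma^2)$. So $\sqrt{V_m}$ is Lipschitz with constant $(\theta\sigma^2)^{-1/2}$.

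Let $\mathbf r_0$ be safe for $m$, and put $Z=V_m(\mathbf r_0+\sqrt{1-\theta}\,\mathbf w)$. Then $Ee^{-Z}\ge1/2$, so $Z\le\log4$ with probability at least $1/3$. By (F3), $\sqrt Z$ has variance at most $1/\theta$. Chebyshev's inequality now gives $EZ\le C_\theta$, a constant that depends only on $\theta$. By the Lipschitz property, for every fixed $\mathbf r$,

$$EV_m(\mathbf r+\sqrt{1-\theta}\,\mathbf w)\le2C_\theta+\frac{2\|\mathbf r-\mathbf r_0\|^2}{\theta\sigma^2}. \tag{28}$$

Set $u_m(\mathbf y)=V_m(\sqrt{1-\theta}\,\mathbf y)+\log2$ for good $m$, and $u_m=\log(2M)$ otherwise. The decision regions are disjoint, so this is a convex score.

We have $\sqrt{1-\theta}\,\mathbf y'=1_{\mathcal A}\mathbf r+\sqrt{1-\theta}\,\mathbf w$. For good $m$, we use (28) with $\mathbf r_0=\mathbf r$ on $\mathcal A$. On $\mathcal A^c$, we use it at the origin with a safe point of small norm. This gives

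$$Eu_m(\mathbf y')\le\log2+2C_\theta+\frac{4Kn\sqrt\varepsilon}{\theta\sigma^2}+O(\sqrt\varepsilon)\log(2M)=o(n).\qquad\square$$

## B THE INTERPOLATION INEQUALITY

In this appendix we prove Lemma 2. We derive a differential equation for $\Psi_t$, and then follow $\Psi_t$ along a martingale that reveals the interference and the noise at chosen speeds. All matrices here are real and of size $2n\times2n$.

For $t>0$ and $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,t)$, let

$$F_t(\boldsymbol\eta)=\log E\exp\left(\langle\boldsymbol\eta,\boldsymbol\xi\rangle-u(\boldsymbol\xi)\right).$$

This function is smooth in $(t,\boldsymbol\eta)$. Its gradient and Hessian in $\boldsymbol\eta$ are the mean and the covariance $\mathbf C$ of the corresponding tilted law. If $\nabla^2u\preceq L\mathbf I$, then (F2) gives

$$(L+2/t)^{-1}\mathbf I\preceq\mathbf C\preceq(t/2)\mathbf I.$$

Hence $\nabla F_t$ is a diffeomorphism of $\mathbb R^{2n}$, and the Legendre transform $F_t^*(\mathbf c)$ is smooth in $(t,\mathbf c)$. By the Gibbs variational principle, the tilted law with mean $\mathbf c$ attains the minimum in (8), and

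$$\Psi_t(\mathbf c)=F_t^*(\mathbf c)-\|\mathbf c\|^2/t.$$

Put $\mathbf A=\frac12\nabla^2\Psi_t=\frac12\mathbf C^{-1}-\mathbf I/t$. Then

$$0\preceq\mathbf A\preceq\frac L2\mathbf I,\qquad\partial_t\Psi_t=\frac nt-\frac{\mathrm{Tr}\{\mathbf C\}}{t^2}=\frac12\mathrm{Tr}\left\{\mathbf A(\mathbf I+t\mathbf A)^{-1}\right\}. \tag{29}$$

Jensen's inequality and the choice $\tilde{\mathbf y}\sim\mathcal{CN}(\mathbf c,t)$ in (8) also give

$$u\le\Psi_t\le u+nLt/2. \tag{30}$$

Replacing $\mathbf e$ by $E[\mathbf e|\mathbf g]$ preserves $E\langle\mathbf g,\mathbf e\rangle$, and increases neither $E\|\mathbf e\|^2$ nor the expectation of $u$ in (9). We may therefore assume that $\mathbf e$ is a function of $\mathbf g$. If $\nu=0$, then $\mathbf e=\mathbf 0$, and the choice $\tilde{\mathbf y}=\mathbf c+\mathbf w$ proves (9).

Assume $\nu>0$, and define

$$a=\frac{x}{t_0},\qquad b=\frac{t_0\phi(x)}{x^2\nu}\ge t_0.$$

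Expanding the square shows that (9) is equivalent to

$$\Psi_{t_0}(\mathbf c)\le Eu(\mathbf c+\mathbf g+\mathbf e+\mathbf w)+\frac1bE\|\mathbf e-ab\,\mathbf g\|^2. \tag{31}$$

For $0\le t\le t_0$, define the non negative speeds

$$q(t)=\frac{t(1+ab)^2}{b(1+at)^2},\qquad r(t)=\frac{b-t}{b(1+at)^2}.$$

Direct integration gives $\int_0^{t_0}(1+at)^{-2}dt=\kappa$ and $\int_0^{t_0}t(1+at)^{-2}dt=b\nu\kappa$. Therefore

$$\int_0^{t_0}q\,dt=(1+ab)^2\nu\kappa,\qquad\int_0^{t_0}r\,dt=(1-\nu)\kappa .$$

Let $\mathbf B_s$ and $\mathbf B_s'$ be independent Brownian motions with law $\mathcal{CN}(\mathbf 0,s)$ at time $s$. Write $t=t_0-s$. By the last display, we can realize

$$(1+ab)\mathbf g=\int_0^{t_0}\sqrt{q(t)}\,d\mathbf B_s,\qquad\mathbf w=\int_0^{t_0}\sqrt{r(t)}\,d\mathbf B_s'.$$

The martingale representation theorem provides a square integrable adapted matrix process $\mathbf J_s$ with $\mathbf g+\mathbf e=\int_0^{t_0}\mathbf J_s\,d\mathbf B_s$. By Itô's isometry,

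$$E\|\mathbf e-ab\,\mathbf g\|^2=\frac12E\int_0^{t_0}\left\|\mathbf J_s-\sqrt{q(t)}\,\mathbf I\right\|^2ds. \tag{32}$$

Let $\mathbf Y_0=\mathbf c$ and $d\mathbf Y_s=\mathbf J_s\,d\mathbf B_s+\sqrt{r(t)}\,d\mathbf B_s'$, so that $\mathbf Y_{t_0}=\mathbf c+\mathbf g+\mathbf e+\mathbf w$. Apply Itô's formula to $\Psi_{t_0-s}(\mathbf Y_s)$ on $[0,t_0-\delta]$. On this interval $\nabla\Psi$ grows at most linearly, and $E\sup_s\|\mathbf Y_s\|^2<\infty$. By the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities, the stochastic integral has mean zero.

Let $\delta\to0$, using (30), the quadratic growth of $u$ and the boundedness of $\mathbf A$. By (29) and (32), the right hand side of (31) minus its left hand side equals

$$\frac12E\int_0^{t_0}\left[\mathrm{Tr}\{\mathbf J^T\mathbf{AJ}\}+\frac1b\|\mathbf J-\sqrt q\,\mathbf I\|^2+r\,\mathrm{Tr}\{\mathbf A\}-\mathrm{Tr}\{\mathbf A(\mathbf I+t\mathbf A)^{-1}\}\right]ds,$$

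where $\mathbf A$ is evaluated at $(t,\mathbf Y_s)$.

The minimum over $\mathbf J$ of the first two terms is $q\,\mathrm{Tr}\{\mathbf A(\mathbf I+b\mathbf A)^{-1}\}$. The integrand is therefore at least the sum, over the eigenvalues $\alpha$ of $\mathbf A$, of

$$\alpha\left[\frac{q}{1+b\alpha}+r-\frac1{1+t\alpha}\right]=\frac{\alpha\,t\,(b-t)\,(\alpha-a)^2}{(1+at)^2(1+b\alpha)(1+t\alpha)}.$$

Each term is non negative, since $t\le b$ and the convexity of $u$ gives $\alpha\ge0$ through (29). This proves (31). $\square$
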